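# The Space Complexity of Volume Maximization on Turnstile Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Volume maximization asks for $k$ rows of a matrix $A\in\mathbb R^{n\times d}$ that span a parallelepiped of largest volume. For approximation factor $\alpha^k$ on turnstile streams, Mahabadi, Razenshteyn, Woodruff and Zhou (STOC 2020) proved space bounds that differ by a factor of $dk^5$. We determine the space up to logarithmic factors whenever $\alpha\ge\log^3n$ and $n\ge\alpha^2k^4$. To find $\tilde O(k)$ row indices that contain an $\alpha^k$-approximate solution, one pass takes $\tilde\Theta(nk/\alpha^2)$ bits, two passes take $\tilde\Theta(n\sqrt k/\alpha^2)$ bits, and three passes take $\tilde\Theta(n/\alpha^2)$ bits. Polylogarithmically many further passes do not help. With two or more passes, our algorithms return exactly $k$ indices. For one and two passes, the same bounds are tight for estimating the optimal volume. The lower bounds hold for arbitrary randomized algorithms on streams of polynomial length.

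## 1 Introduction

A small set of rows summarizes a matrix well only if the rows are long and point in different directions. The volume of their parallelepiped measures both properties. For a set $S$ of $k$ rows, write $\mathrm{Vol}(A_S)=\det(A_SA_S^\top)^{1/2}$, and let $\mathrm{OPT}(A)$ be the largest such volume. Maximizing volume is the same as finding the mode of a determinantal point process of size $k$. For $k=d$, the optimum also determines the volume of the smallest centered ellipsoid containing the rows, up to a factor $e^{k/2}$.

When rows arrive whole, factors of the form $\mathrm{poly}(k,\log n)^k$ are achievable in small space [IMOR20, WY22]. A turnstile stream instead delivers additive updates to single entries. An algorithm then cannot inspect a row before deciding whether to keep it, and the space must grow polynomially with $n/\alpha^2$.

Mahabadi, Razenshteyn, Woodruff and Zhou [MRWZ20] initiated the study of this tradeoff. Their one-pass algorithm returns noisy rows, with factor $\alpha^kk!$, in $\tilde O(ndk^2/\alpha^2)$ bits. An overall factor $\alpha^k$ with $\alpha\ge k$ therefore costs $\tilde O(ndk^4/\alpha^2)$ bits. They also proved that $p$ passes require $\Omega(n/(kp\alpha^2))$ bits. To our knowledge neither bound has been improved. They leave open whether the space grows or shrinks with $k$, whether it depends on $d$, and whether extra passes help.

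### 1.1 Our Contributions

We answer these three questions. An *$\alpha^k$-shortlist* is a set $S$ of $k\cdot\mathrm{polylog}(n)$ row indices with $\mathrm{OPT}(A_S)\ge\mathrm{OPT}(A)/\alpha^k$. It is an *$\alpha^k$-solution* if $|S|=k$. An *$\alpha^k$-estimate* is a number between $\mathrm{OPT}(A)/\alpha^k$ and $\mathrm{OPT}(A)$. All three notions refer to the true rows of $A$.

**Theorem 1.1.** *Let $k\le d\le n$, $\alpha\ge\log^3n$ and $n\ge\alpha^2k^4$. The number of bits needed to output an $\alpha^k$-shortlist with probability $2/3$ in $p$ passes over a turnstile stream is*

$$
\tilde\Theta\Big(\frac{nk}{\alpha^2}\Big)\ \text{ for }p=1,\qquad
\tilde\Theta\Big(\frac{n\sqrt k}{\alpha^2}\Big)\ \text{ for }p=2,\qquad
\tilde\Theta\Big(\frac{n}{\alpha^2}\Big)\ \text{ for }3\le p\le\mathrm{polylog}(n).
$$

*The same bounds hold for $\alpha^k$-estimates when $p\le2$, and for $\alpha^k$-solutions when $p\ge2$. (See Theorems 3.1, 4.3 and 4.7.)*

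**Algorithms.** In one pass we save a factor $dk^3$ over [MRWZ20], and in three passes a factor $dk^4$. We also remove the $k!$ from the approximation factor. The algorithms run in polynomial time. With $p\ge2$ they can return the exact entries of the selected rows using $\tilde O(k^3d)$ more bits.

**Lower bounds.** We raise the known lower bound by factors of $k^2$, $k^{3/2}$ and $k$ in the three cases, up to logarithms. These bounds hold for every $\alpha\ge1$ with $n\ge\alpha^2k^4$, already for $d=k$. Hence the first two are also tight for approximating the volume of the smallest centered enclosing ellipsoid.

**Remaining cases.** We do not know whether one pass and $\tilde O(nk/\alpha^2)$ bits suffice to output exactly $k$ indices. We also do not know whether estimation is easier than selection once three passes are allowed.

### 1.2 Techniques

**Covering ellipsoid.** From a sketch of a random $q$-fraction of the rows, we build an ellipsoid of nearly optimal size that contains all but $\tilde O(k^2/q)$ rows. This combines Clarkson's sampling idea [Cla95] with the greedy leverage rule of [WY22], applied to noisy rows. Taking $q=1$ gives the one-pass algorithm.

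**The square root.** With more passes, it suffices to locate the uncovered rows and then read them. Recovering a row from a sketch requires a constant signal-to-noise ratio. Testing its length requires a ratio of only $1/\sqrt k$, provided the noise is spread over $k$ directions. A similar effect appears in support recovery from several samples [RMT21]. With a third pass, the ellipsoid is known before the lengths are sketched, and $O(\log n)$ directions suffice.

**Imitating noise with low rank.** For the lower bounds, we hide a $k\times k$ block in random rows of a Gaussian matrix. The law of a small sketch is nearly a low-degree polynomial in the strength of a rank-one spike on this block. The proof builds on the second-moment argument of [LW16]. We then use moment matching to trade a few spikes for full-rank Gaussian noise, which multiplies the optimal volume by more than $\alpha^k$. Moment matching is a standard source of estimation lower bounds [WY19], and has been used for sketching Schatten norms [LNW14b, Yan26].

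**Masking the first pass.** We add very large noise in a random set of about $k/\log n$ directions. This reduces $m$ arbitrary first-pass measurements to $\tilde O(m/k)$ linear combinations of whole rows, which are too few to locate most of the block. The proof is a quantitative version of a maximal-rank argument going back to Flanders [Fla62].

**Paper Organization.** Section 2 constructs the covering ellipsoid, and Section 3 derives the algorithms. Section 4 proves the lower bounds. Appendix A contains the reduction from streaming algorithms to linear sketches.

### 1.3 Preliminaries

Streams have $\mathrm{poly}(n)$ integer updates of magnitude $\mathrm{poly}(n)$. For the lower bounds these polynomials are sufficiently large. Space is the number of bits retained between updates, and the output is computed from the final state. We assume $n$ is large. The letters $c,C$ denote absolute constants, and tildes hide powers of $\log n$. *With high probability* means with probability $1-O(n^{-30})$.

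We write the rows of $A$ as column vectors $a_i$. For $X\succeq0$ and $v$ in its range, let $|v|_X^2=v^\top X^{-1}v$, with the inverse taken on the range. Let $v_k(X)$ be the product of the $k$ largest eigenvalues of $X$. The orthogonal projection onto a subspace $V$ is $P_V$, and $P_T$ is the projection onto a set $T$ of coordinates. The leverage of coordinate $i$ in $V$ is

$$\mathrm{lev}_V(i)=(P_V)_{ii}=\max_{0\ne v\in V}v_i^2/|v|^2.$$

These numbers sum to $\dim V$.

**Lemma 1.2.** *(a) If $|u_1|_X,\dots,|u_k|_X\le r$, then $\mathrm{Vol}(u_1,\dots,u_k)^2\le r^{2k}v_k(X)$.*

*(b) If $X\preceq\sum_iw_iu_iu_i^\top$ with $w_i\ge0$ and $\sum_iw_i=W$, then $v_k(X)\le(eW/k)^k\max_{|S|=k}\mathrm{Vol}(u_S)^2$.*

*Proof.* For (a), apply Hadamard's inequality to the vectors $X^{-1/2}u_i$. For (b), the Cauchy–Binet formula shows that the $k$th elementary symmetric function of the eigenvalues of the sum is $\sum_S\mathrm{Vol}(u_S)^2\prod_{i\in S}w_i$. The products sum to at most $W^k/k!$. ∎

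We use the standard subspace embedding guarantee [CW09]. A suitably scaled sign matrix with $t=O(r+\log(1/\delta))$ rows and $O(t)$-wise independent entries preserves all norms in a fixed $r$-dimensional subspace within $1\pm0.1$, with probability $1-\delta$. We also use the Markov brothers' inequality: a polynomial $P$ of degree $D$ on an interval $I$ satisfies $\max_I|P'|\le2D^2\max_I|P|/|I|$.

## 2 Covering Ellipsoid

**High level idea.** A small multiple $\eta A^\top A$ of the Gram matrix defines an ellipsoid containing all rows of low leverage. It also contains the errors made when rows are recovered from a sketch. We can therefore enlarge it using recovered rows as though they were exact.

We first multiply $A$ on the right by a subspace embedding with $r=k$ and $\delta=n^{-k-30}$. This preserves the volume of every $k$-set within $2^{\pm k}$, so we may assume $d=O(k\log n)$. We also assume $\mathrm{rank}(A)\ge k$. Otherwise $\mathrm{OPT}(A)=0$, which the matrix $\widehat\Sigma$ below reveals. Set

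$$\eta=\min\Big\{1,\ \frac{\alpha^2k}{n\log^3n}\Big\}.$$

### 2.1 Algorithm Description

Let $s_1,\dots,s_n\in\{\pm1\}^b$ have $O(\log n)$-wise independent entries. The *sign sketch* of a set $Q\subseteq[n]$ is the $b\times d$ matrix $\sum_{j\in Q}s_ja_j^\top$. For $i\in Q$ it yields the estimate

$$\tilde a_i=\frac1b\sum_{j\in Q}\langle s_i,s_j\rangle a_j.$$

**Lemma 2.1.** *The error $\tilde a_i-a_i$ has mean zero and covariance at most $A^\top A/b$. For any Euclidean norm independent of the signs, with high probability all $i\in Q$ satisfy*

$$|\tilde a_i-a_i|^2\le\frac{C\log n}{b}\sum_{j\in Q}|a_j|^2.$$

*Proof.* Under full independence, the products $s_{it}s_{jt}$ with $j\ne i$ are independent signs. The claims follow by expanding the second moment and by applying Khintchine's inequality to a moment of order $O(\log n)$. These moments are unchanged under the stated independence. ∎

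> **Algorithm 1: Cover$(q)$.**
>
> *Streaming stage.* Include each index in $Q$ with probability $q$, using $O(d^2\log n)$-wise independence. Maintain:
> - a subspace embedding of the column space of $A$;
> - $O(d\log n)$ independent $L_{2,2}$ samplers of [MRWZ20];
> - a sign sketch of $Q$ with $b=\lceil Cqd\log n/\eta\rceil$.
>
> *Post-processing stage.*
> 1. From the embedding, compute $\widehat\Sigma$ with $A^\top A\preceq\widehat\Sigma\preceq2A^\top A$.
> 2. Query the samplers with $\widehat\Sigma^{-1/2}$, and let $J_0$ be the sampled indices.
> 3. Set $X=\eta\widehat\Sigma$ and $J=\emptyset$. While some $i\in Q$ has $|\tilde a_i|_X>1$, add $i$ to $J$ and add $\tilde a_i\tilde a_i^\top$ to $X$.

The guarantee we need from the sampler is the following [MRWZ20, Theorem 2.7]; see also [MO24]. It uses $\tilde O(d)$ bits. Given a matrix $P$ after the stream, it returns $i$ with probability $(1\pm\frac12)|a_i^\top P|^2/\|AP\|_F^2$, up to an arbitrarily small inverse polynomial error.

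### 2.2 Analysis

**Lemma 2.2.** *Algorithm 1 uses $\tilde O(qnk/\alpha^2+k^2)$ bits. With probability $0.9$, the following hold.*

1. *There are nonnegative weights on $J_0$, with sum $O(n)$, such that $A^\top A\preceq\sum_{i\in J_0}w_ia_ia_i^\top$.*
2. *Every $i\in Q$ has $|\tilde a_i-a_i|_{\eta A^\top A}\le1$ and $|a_i|_X\le2$.*
3. *$|J|=O(d\log n)$.*
4. *At most $O(d^2\log n/q)$ rows have $|a_i|_X>2$.*

*Proof.* The sketches and seeds take $\tilde O(bd+d^2)$ bits. Put $\tau_i=|a_i|^2_{A^\top A}$, so that $\sum_i\tau_i\le d$.

Up to negligible total variation error, the samplers use probabilities $p_i\ge\tau_i/(4d)$. If there are $t$ samples, give each sample $i$ weight $2/(tp_i)$. The matrix Chernoff bound gives the inequality in item 1. The expected total weight is at most $2n$, so it is $O(n)$ with probability $0.99$.

With probability $0.99$ we have $\sum_{j\in Q}\tau_j\le100qd$. Lemma 2.1 then gives the first part of item 2. The second part follows from $X\succeq\eta A^\top A$ and the stopping rule.

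Each iteration doubles the determinant of $X$ on the row space. No index is added twice, and $|\tilde a_i|^2_{\eta\widehat\Sigma}\le4/\eta\le4n$. Hence $2^{|J|}\le(1+4n^2)^d$, which is item 3.

The condition $|a_i|_X^2>4$ is a linear inequality in $a_ia_i^\top$. As $X$ varies, it therefore defines at most $n^{O(d^2)}$ sets of rows. Let $t=Cd^2\log n$ be even. By the tail bound for $t$-wise independence [BR94], $Q$ misses a fixed set of size at least $5t/q$ with probability $O(2^{-t})$. A union bound and item 2 give item 4. ∎

**Lemma 2.3.** *Assume the conclusions of Lemma 2.2. Let $F$ contain every $i$ with $|a_i|_X>4$, and put $S=J_0\cup J\cup F$. Then*

$$\mathrm{OPT}(A)^2\le O(\alpha^2/\log n)^k\,\mathrm{OPT}(A_S)^2.$$

*If $F=\emptyset$, then $16^kv_k(X)$ lies between the two sides.*

*Proof.* Let $O$ be an optimal set, and define

$$Y=X+\sum_{i\in O\cap F}a_ia_i^\top,\qquad Y'=\eta A^\top A+\sum_{i\in J\cup(O\cap F)}a_ia_i^\top .$$

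Every row in $O$ has $|a_i|_Y\le4$, so $\mathrm{OPT}(A)^2\le16^kv_k(Y)$.

Split $\eta\widehat\Sigma$ into at most $d$ rank-one terms. Then $Y$ is a sum of $O(d\log n)$ terms $uu^\top$, each with $|u|_{Y'}\le2$. The two parts of Lemma 1.2 give $v_k(Y)\le O(\log^2n)^kv_k(Y')$.

Finally, $Y'$ is dominated by a weighted sum over the rows in $S$ of total weight $O(\eta n+d\log n)$. Thus

$$v_k(Y')\le O(\eta n/k+\log^2n)^k\,\mathrm{OPT}(A_S)^2.$$

The claim follows from the choice of $\eta$ and from $\alpha\ge\log^3n$. ∎

## 3 Volume Maximization in One, Two and Three Passes

**Theorem 3.1.** *Let $\alpha\ge\log^3n$. There are polynomial-time turnstile algorithms that, with probability $2/3$, output*

1. *an $\alpha^k$-estimate and an $\alpha^k$-shortlist of size $O(k\log^2n)$, using one pass and $\tilde O(nk/\alpha^2+k^2)$ bits;*
2. *an $\alpha^k$-estimate and an $\alpha^k$-solution, using two passes and $\tilde O(n\sqrt k/\alpha^2+k^{7/2})$ bits;*
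3. *an $\alpha^k$-estimate and an $\alpha^k$-solution, using three passes and $\tilde O(n/\alpha^2+k^4)$ bits.*

*Proof.* The spare factor $(\log n)^k$ in Lemma 2.3 absorbs all losses of the form $C^k$.

**One pass.** Run Cover$(1)$. Every row has $|a_i|_X\le2$, so Lemma 2.3 applies with $F=\emptyset$.

In the other two cases, we find before the last pass a set $F$ with

$$\{i:|a_i|_X>4\}\subseteq F\subseteq\{i:|a_i|_X>2\}.\tag{1}$$

The last pass stores the rows of $J_0\cup J\cup F$ exactly, in $\tilde O(k^3/q)$ bits. On these rows we run Nikolov's polynomial-time $e^{k/2+o(k)}$-approximation [Nik15].

**Two passes.** Run Cover$(q)$ with $q=\Theta(1/\sqrt k)$. In the same pass, keep two independent sign sketches of all rows with $b=\lceil100\sqrt d/\eta\rceil$. Let $\tilde a_i,\tilde a_i'$ be their estimates.

Work in coordinates where $X=I$, so that $A^\top A\preceq I/\eta$. The two errors are independent and centered, with covariance at most $I/(\eta b)$. Therefore $\langle\tilde a_i,\tilde a_i'\rangle$ has mean $|a_i|^2$ and variance at most

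$$\frac{2|a_i|^2}{\eta b}+\frac d{(\eta b)^2}\le\frac{|a_i|^2+1}{50}.$$

Take the median of $O(\log n)$ repetitions, and put $i$ in $F$ if it exceeds $10$. This gives (1) with high probability. The sketches occupy $\tilde O(bd)=\tilde O(n\sqrt k/\alpha^2+k^{3/2})$ bits.

**Three passes.** Run Cover$(q)$ with $q=\Theta(1/k)$. Let $\Phi$ be a Johnson–Lindenstrauss map into $O(\log n)$ dimensions. In the second pass, keep a sign sketch of the vectors $\Phi X^{-1/2}a_i$. Their lengths are $(1\pm0.1)|a_i|_X$, and their squared lengths sum to $O(d/\eta)$. By Lemma 2.1, $b=O(d\log n/\eta)$ suffices to recover each within $0.1$. Thresholding the recovered length at $3$ gives (1).

The matrix $\Phi X^{-1/2}$ may have large entries, but the final counter values are polynomially bounded. We round the matrix to inverse polynomial precision and keep the counters modulo a large polynomial. This pass then takes $\tilde O(n/\alpha^2+k^3)$ bits. ∎

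## 4 Volume Maximization Lower Bounds

Throughout this section $d=k$, since zero columns can be appended. We assume $\alpha\ge1$ and $n\ge\alpha^2k^4$. Shortlists have size at most $\ell k$, where $\ell$ is any fixed power of $\log n$. Put $\beta=\alpha\log n$.

### 4.1 Linear Sketches and Planted Rows

A *$p$-round linear sketch of size $m$* chooses, in each round, a subspace $V\subseteq\mathbb R^{n\times k}$ of dimension at most $m$ and learns $P_VA$. Its choice may depend on random coins and on earlier answers. We prove the following in Appendix A.

**Lemma 4.1.** *Suppose an algorithm with $p\le n$ passes and $s$ bits outputs an $\alpha^k$-shortlist, or an $\alpha^k$-estimate, with probability $2/3$. Then there is a $p$-round linear sketch of size $O(ps+\log n)$ with the following property. For every real $A$ with $\|A\|_F\le n^{30}$, with probability $0.65$ its output is correct for some $A+E$ with $\|E\|_F\le n^{-3}$.*

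A *Gaussian matrix* has independent $N(0,1)$ entries.

**Lemma 4.2.** *There is a threshold $v=(C\sqrt{k\log n})^k$ such that the following hold, simultaneously for all $E$ with $\|E\|_F\le n^{-3}$.*

*(a) With high probability over a Gaussian matrix $G$, we have $\mathrm{Vol}((\gamma G+M+E)_S)\le v$ whenever $|\gamma|\le2$, $\|M\|_F\le n^{30}$ and $\mathrm{rank}(M_S)\le4k/\log n$.*

*(b) If $|T|=k$ and $A_T$ is $\beta$ times a Gaussian matrix plus an independent matrix, then $\mathrm{Vol}((A+E)_T)>\alpha^kv$ with probability $0.99$.*

*Proof.* (a) A union bound gives $\|G_S\|\le C\sqrt{k\log n}$ for all $k$-sets $S$. All but $4k/\log n$ singular values of $(\gamma G+M+E)_S$ are therefore $O(\sqrt{k\log n})$. The others are at most $n^{31}$ and contribute a factor $2^{O(k)}$.

(b) Expose the rows one at a time. The volume stochastically dominates $\beta^k\prod_{j\le k}\chi_j$, where the $\chi_j$ are independent chi variables with $j$ degrees of freedom. Since $\mathbb E\chi_j^{-1/2}\le Cj^{-1/4}$, the volume is at least $(c\beta\sqrt k)^k$ with probability $0.995$.

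With probability $0.999$, every row is at distance at least $1/(1000k)$ from the span of the others. The least singular value then exceeds $2n^{-3}$, so $E$ costs at most a factor $2^k$. Finally, $c\beta/2>C\alpha\sqrt{\log n}$ for large $n$. ∎

### 4.2 Many Passes

This case is an adaptive sensing argument in the style of [ACD13].

**Theorem 4.3.** *Computing an $\alpha^k$-shortlist in $p$ passes requires $\tilde\Omega(n/(p^2\alpha^2))$ bits.*

*Proof.* Take $k$ disjoint groups of $\lfloor n/k\rfloor$ rows. Let $T$ contain an independent uniform row $i_j$ from each group $j$. Let $A$ be a Gaussian matrix with independent $N(0,\beta^2I)$ vectors added to the rows in $T$. By Lemmas 4.1 and 4.2, the output $S$ of the sketch satisfies $|S\cap T|>k/\log n$ with probability at least $0.6$.

Suppose the sketch makes $m_0\le n/(\beta^2\log^6n)$ measurements in total. We may take them to be orthonormal matrices. The *load* of a group is the sum of their squared entries in that group. At most $k/\log^2n$ groups receive load above $m_0\log^2n/k$.

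Fix $j$, and stop the sketch just before the load of group $j$ exceeds this bound. Compare with the experiment in which $i_j$ and its vector are drawn but the vector is not added. By the chain rule, the relative entropy of that experiment with respect to the true one is at most

$$\frac{\beta^2}2\cdot\frac{m_0\log^2n}{k\lfloor n/k\rfloor}\le\log^{-4}n.$$

In that experiment $i_j$ is independent of the output, so it is listed with probability at most $\ell k/\lfloor n/k\rfloor\le n^{-1/3}$. Pinsker's inequality now gives $\mathbb E|S\cap T|\le3k/\log^2n$, a contradiction. Hence $p\cdot O(ps+\log n)>n/(\beta^2\log^6n)$. ∎

### 4.3 A Single Spike

A *two-step test* on a matrix $Y$ first fixes a subspace $U\subseteq\mathbb R^n$ and sees $P_UY$. It then chooses a subspace $V$ with $U\otimes\mathbb R^k\subseteq V\subseteq\mathbb R^{n\times k}$, sees $P_VY$, and accepts or rejects.

**Lemma 4.4.** *Let $L\ge1$, $\Lambda=L/k$ and $L'=(L\log n)^{10}$. Fix a set $T$ of $k$ rows and a two-step test that always satisfies*

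$$\sum_{i\in T}\mathrm{lev}_U(i)\le\frac{\sqrt k}{L'},\qquad\sum_{i\in T,\,j\le k}\mathrm{lev}_V(i,j)\le\frac{k^2}{L'}.\tag{2}$$

*Let $Z$ be a Gaussian matrix, $u\sim N(0,P_T)$ and $g\sim N(0,I_k)$, all independent. Let $\phi(\lambda)$ be the probability of accepting $Y=Z+\sqrt\lambda\,ug^\top$. Then on $[0,\Lambda]$, the function $\phi$ is within $n^{-20}$ of a polynomial of degree $D=O(\log n)$.*

*Proof.* We write the likelihood ratio as a function of $z=\sqrt\lambda$, truncate it, and bound it on a complex disk.

**The likelihood ratio.** Put $Y_1=P_UY$, $a=|P_Uu|^2$ and $y=Y_1^\top u$. Given $u$, we have $y\sim N(0,a(1+z^2a)I)$. The density of $Y_1$ relative to its law at $z=0$ is

$$w_z=(1+z^2a)^{-k/2}\exp\Big(\frac{z^2|y|^2}{2(1+z^2a)}\Big).$$

Given $u$ and $Y_1$, Gaussian conditioning shows that the spike $zug^\top$ is distributed as

$$X_z=\frac{z^2}{1+z^2a}\,uy^\top+\frac z{\sqrt{1+z^2a}}\,ug_0^\top,$$

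where $g_0$ is a fresh Gaussian vector. Let $\Pi$ project onto the orthogonal complement of $U\otimes\mathbb R^k$ in $V$, and put $Y_2=\Pi Y$. The likelihood ratio of $(Y_1,Y_2)$ is

$$\mathbb E_{u,g_0}\Big[w_z\exp\big(\langle\Pi X_z,Y_2\rangle-\tfrac12\langle\Pi X_z,\Pi X_z\rangle\big)\Big].\tag{3}$$

For complex $z$ we extend the inner product bilinearly.

**Truncation.** Work under the law at $z=0$, where $Y_1,u,g_0$ are independent. Define

$$\mu=P_TY_1=\mathbb E_u[uy^\top],\qquad N_1=\frac{uy^\top-\mu}{\sqrt{k\log n}},\qquad N_2=ug_0^\top.$$

Let $\mathcal E$ be the event that the following hold.

- (i) $a\le C\sqrt k\log n/L'$ and $\big||y|^2-ka\big|\le Ca\sqrt k\log n$.
- (ii) $\|\mu\|\le C\sqrt{k\log n}$ and $\|\mu\|_F^2\le Ck^{3/2}\log n/L'$.
- (iii) For $i=1,2$, $\|\Pi N_i\|_F\le Ck\log n/\sqrt{L'}$ and $|\langle\Pi\mu,N_i\rangle|\le C\|\mu\|_F\log n$.

Conditions (i) and (ii) hold with high probability by (2) and Gaussian concentration.

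Fix $Y_1$ satisfying (ii). For any matrix $B$, the variable $\langle B,N_i\rangle$ is a centered Gaussian quadratic form whose matrix has Frobenius norm $O(\|P_TB\|_F)$. Hence

$$\mathbb E\exp\Big(\frac{|\langle B,N_i\rangle|}{C\|P_TB\|_F}\Big)\le2.\tag{4}$$

Apply (4) to $\Pi\mu$ and to an orthonormal basis $B_1,B_2,\dots$ of the range of $\Pi$. Since $\sum_j\|P_TB_j\|_F^2\le k^2/L'$, condition (iii) also holds with high probability.

Under (i), every complex $z$ with $|z|^2\le4\Lambda$ satisfies $|z^2a|=o(1)$ and

$$|\ln w_z|=O\big(\Lambda a\sqrt k\log n+\Lambda^2a^2k\big)=o(1).$$

For real $z$ in this range, (i) holds with high probability under the law at $z$ as well, because its first inequality implies $z^2a\sqrt k=o(1)$. On (i) we have $w_z\le2$, so all of $\mathcal E$ holds with high probability under that law.

Let $F(z)$ be (3) with the indicator of $\mathcal E$ inserted. Using $F(z)$ in place of (3) changes the acceptance probability by $O(n^{-30})$.

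**The second moment.** Let primes denote an independent copy of $(u,g_0)$. Integrating over $Y_2$ gives

$$\mathbb E_{Y_2}|F(z)|^2\le4\,\mathbb E\Big[\mathbf 1_{\mathcal E}\mathbf 1_{\mathcal E'}\exp\big|\langle\Pi X_z,\overline{X_z'}\rangle\big|\Big].$$

On $\mathcal E$ we can write $X_z=c_0\mu+c_1N_1+c_2N_2$, where $|c_0|\le8\Lambda$ and $|c_1|,|c_2|\le\delta:=CL\sqrt{\log n/k}$. The exponent is thus at most

$$O\big(\Lambda^2\|\mu\|_F^2+\Lambda\delta\|\mu\|_F\log n\big)+\delta^2\sum_{i,j\le2}|\langle\Pi N_i,N_j'\rangle|.$$

The first term is $o(1)$ by (ii). By (iii),

$$\delta^2\|\Pi N_i\|_F=O\big(L^2\log^2n/\sqrt{L'}\big)=o(1).$$

Conditioning on the unprimed variables and applying (4) with Hölder's inequality shows that $\mathbb E|F(z)|^2=O(1)$.

The truncated acceptance probability is therefore holomorphic and $O(1)$ on $|z|^2\le4\Lambda$. It is even in $z$, by the symmetry $g_0\mapsto-g_0$. So it is a power series in $\lambda$, and its terms of degree above $D$ sum to $O(4^{-D})$ on $[0,\Lambda]$. ∎

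### 4.4 The Hard Distributions

Set

$$N=\lceil100\ell\log n\rceil,\quad L=N\log^5n,\quad\Lambda=L/k,\quad L'=(L\log n)^{10},\quad\zeta=(L')^{-3},$$

and assume for now that $k\ge L'$.

By the Markov brothers' inequality, the functional $P\mapsto P'(0)$ has norm at most $2D^2/\Lambda$ on polynomials of degree $D$ on $[0,\Lambda]$. The Hahn–Banach and Riesz theorems give nonnegative measures $\nu_0,\nu_1$ on $[0,\Lambda]$, of combined mass at most $2D^2/\Lambda$, such that

$$P'(0)=\int P\,d(\nu_0-\nu_1)\qquad\text{whenever }\deg P\le D.\tag{5}$$

In particular, $\nu_0$ and $\nu_1$ have equal mass.

Let $t_*=\ln\beta^2\le\ln n$. For $i=0,1$, draw a Poisson process on $[0,t_*]\times[0,\Lambda]$ with intensity $dt\times\nu_i$. Attach to each point $(t,\lambda)$ an independent spike $\sqrt{e^t\lambda}\,ug^\top$, with $u,g\sim N(0,I_k)$. For a $k\times k$ Gaussian matrix $G'$, define

$$H_t=\sqrt{e^t-1}\,G'+(\text{spikes of process 1 before time }t)+(\text{spikes of process 0 after time }t).$$

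Thus $H_0$ has low rank, while $H_{t_*}$ contains strong full-rank noise.

Form $N$ disjoint *zones* of rows, each consisting of $k$ groups of $1/\rho=\lfloor n/(Nk)\rfloor$ rows. Choose an independent uniform row in each group.

- The distribution $\mathcal D_0$ starts with a Gaussian matrix and adds an independent copy of $H_0$ to the chosen rows of each zone.
- The distribution $\mathcal D_j$ is the same, except that zone $j$ receives $H_{t_*}$.

The expected number of spikes over all zones is $O(Nt_*D^2/\Lambda)=O(k/\log^2n)$. So with probability $1-o(1)$ there are at most $k/\log n$ spikes, and the matrix has Frobenius norm at most $n^3$.

**Lemma 4.5.** *Suppose a randomized two-step test always has $\beta^2\rho\dim U\le\zeta\sqrt k$ and $\beta^2\rho\dim V\le\zeta k^2$. Then for every zone $j$,*

$$\Pr_{\mathcal D_j}[\mathrm{accept}]\le\Pr_{\mathcal D_0}[\mathrm{accept}]+o(1).$$

*Proof.* Fix the coins of the test and the blocks added in the other zones. Let $T$ be the set of chosen rows in zone $j$.

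**Most of $T$ stays hidden.** We claim that under $\mathcal D_0$, with probability $1-o(1)$,

$$\sum_{i\in T}\beta^2\mathrm{lev}_U(i)\le\frac{\sqrt k}{L'},\qquad\sum_{i\in T,\,j'\le k}\min\{1,\beta^2\mathrm{lev}_V(i,j')\}\le\frac{k^2}{L'}.\tag{6}$$

The first sum has expectation at most $\zeta\sqrt k$, so Markov's inequality applies. For the second, let

$$F=\Big\{i:\ \beta^2\sum_{j'}\mathrm{lev}_V(i,j')>\frac k{2L'}\Big\}.$$

Then $\rho|F|\le2L'\zeta k$, and it suffices to show $|T\cap F|\le k/(2L')$.

Let $R$ contain the rows with $\beta^2\mathrm{lev}_U(i)>\sqrt{\zeta/k}$, together with every group in which more than half of the rows have this property. Then $\mathbb E|T\cap R|\le\rho|R|\le2\sqrt\zeta\,k$. Put $T'=T\setminus R$.

Condition on the times, strengths and right factors of the spikes in zone $j$. The rows of its block are now independent $N(0,\Sigma)$ vectors. With probability $1-o(1)$ there are at most $k$ spikes and $\|\Sigma\|\le C\beta^2\Lambda k=C\beta^2L$. Assume this.

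Consider a reference experiment in which the block rows at $T'$ are not added. In both experiments, record $T$, the block rows at $T\cap R$, and the first observation. The relative entropy of $N(0,I+M)$ with respect to $N(0,I)$ is at most $\|M\|_F^2/4$ for $M\succeq0$. Hence the relative entropy of the true experiment with respect to the reference is at most

$$\|\Sigma\|_F^2\ \mathbb E\sum_{i,i'\in T'}(P_U)_{ii'}^2\le Ck\beta^4L^2\Big(\frac\zeta{\beta^4}+\rho^2\dim U\Big)=O(\zeta L^2k).$$

The last step uses $\beta^2\rho\sqrt k\le1$, which follows from $n\ge\alpha^2k^4$ and $k\ge L'$.

In the reference experiment, condition on $T\cap R$ and the first observation. This fixes $F$. The remaining rows of $T$ are independent, and each is uniform on at least half of its group. So $\ln\mathbb Ee^{|T'\cap F|}\le8L'\zeta k$ there. The variational formula for relative entropy now gives, in the true experiment,

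$$\mathbb E|T\cap F|=O\big((\sqrt\zeta+\zeta L^2+\zeta L')k\big)=o(k/L').$$

This proves (6).

**Interpolation.** Give $T$ to the test, and make it accept as soon as it is about to violate (6). If this happens in the second step, it takes $V=U\otimes\mathbb R^k$, which satisfies (6). The change adds $o(1)$ to the acceptance probability under $\mathcal D_0$ and cannot lower it under $\mathcal D_j$.

Fix $T$, and let $f(t)$ be the acceptance probability of the modified test when zone $j$ receives $H_t$. If the first inequality in (6) fails, then $f$ is constant. Otherwise, condition on the spikes present at time $t$, subtract them, and divide the rows in $T$ by $e^{t/2}$. The input becomes a Gaussian matrix.

The test becomes a two-step test whose subspaces are stretched by $e^{t/2}\le\beta$ on the rows in $T$. By the variational formula for leverage, stretching multiplies each leverage by at most $\beta^2$. Thus (6) implies (2). Let $\phi$ be the resulting function from Lemma 4.4.

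Increasing $t$ has three effects. It raises the Gaussian variance on $T$ at unit relative rate, adds spikes at rate $\nu_1$, and removes spikes at rate $\nu_0$. The first effect contributes $\phi'(0)$, because $ug^\top$ is symmetrically distributed with identity covariance on $T\times[k]$. Therefore

$$f'(t)=\mathbb E\Big[\phi'(0)-\int\phi\,d(\nu_0-\nu_1)\Big].$$

Let $P$ be the polynomial from Lemma 4.4. Given $u$, the spike multiplies the variance in $k$ orthogonal directions by $1+\lambda|u|^2$, so $|\phi''|=O(k^3)$. The Markov brothers' inequality bounds $P''$, and together they give $|(\phi-P)''|\le n^4$. A difference quotient with step $n^{-12}$ yields $|\phi'(0)-P'(0)|\le3n^{-8}$.

By (5), $|f'(t)|=O(n^{-8})$. Integrating over $[0,t_*]$ completes the proof. ∎

### 4.5 Masking the First Round

Let $h=\lceil k/\log n\rceil$ and $B=n^{20}$. Let $W$ be a $k\times h$ Gaussian matrix.

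**Lemma 4.6.** *Let $V\subseteq\mathbb R^{n\times k}$ be a fixed subspace of dimension $m$. With probability $0.99$ over $W$, there is $U\subseteq\mathbb R^n$ with $\dim U\le400m/h$ such that all $\Xi\in V$ satisfy*

$$\|(I-P_U)\Xi\|_F^2\le n^{-10}\big(\|\Xi\|_F^2+B^2\|\Xi W\|_F^2\big).$$

*Proof.* Let $w_1,\dots,w_h$ be the columns of $W$. Define maps $V\to\mathbb R^n$ by $T_i\Xi=B\Xi w_i$ and $E_j\Xi=\Xi e_j$. Put

$$Q=I+\sum_{i\le h}T_i^\top T_i,\qquad Q_-=Q-T_h^\top T_h.$$

Let $\sigma_1,\sigma_2,\dots$ be the singular values of $T_hQ_-^{-1/2}$. Let $U$ be spanned by its left singular vectors with $\sigma_r>1$. Then

$$\dim U\le2\sum_r\frac{\sigma_r^2}{1+\sigma_r^2}=2\,\mathrm{tr}(T_hQ^{-1}T_h^\top).$$

The $h$ traces $\mathrm{tr}(T_iQ^{-1}T_i^\top)$ are identically distributed and sum to at most $m$. Hence $\dim U\le400m/h$ with probability $0.995$.

The matrices $M_0=Q^{-1}$ and $M_i=T_iQ^{-1}$ have norm at most one. As a function of one coordinate of $w_h$, each of their entries is a rational function of degree at most $2m$ with values in $[-1,1]$. Its total variation is at most $4m$, so its expected absolute derivative is at most $2m$. There are at most $2n^5$ choices of entry and coordinate, and $m\le n^2$. So with probability $1-o(1)$, all these absolute derivatives sum to at most $n^8$.

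Let a dot denote differentiation in coordinate $j$ of $w_h$. For $i<h$ we have $\dot M_i=T_i\dot M_0$, and so $\|Q_-^{1/2}\dot M_0\|\le n^8$. By the definition of $U$, this implies $\|(I-P_U)T_h\dot M_0\|\le n^8$. Since $\dot M_h=T_h\dot M_0+BE_jQ^{-1}$, we obtain

$$\|(I-P_U)E_jQ^{-1/2}\|^2\le\|(I-P_U)E_jQ^{-1}\|\le2n^8/B,$$

where the first inequality uses $\|E_j\|\le1$. Summing over $j\le k$ proves the lemma. ∎

### 4.6 One and Two Passes

**Theorem 4.7.** *Computing an $\alpha^k$-shortlist or an $\alpha^k$-estimate requires $\tilde\Omega(nk/\alpha^2)$ bits in one pass and $\tilde\Omega(n\sqrt k/\alpha^2)$ bits in two passes.*

*Proof.* If $k<L'$, all powers of $k$ are polylogarithmic. The claim then follows from Theorem 4.3 for shortlists, and from the $\Omega(n/(kp\alpha^2))$ bound of [MRWZ20] for estimates. Assume $k\ge L'$, and take the linear sketch of size $m=O(s+\log n)$ from Lemma 4.1.

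Draw $A_0$ from $\mathcal D_0$ or $\mathcal D_j$, and give the sketch the input

$$A=A_0+\Psi,\qquad\Psi=G''+B\,\Gamma W^\top,$$

where $G''$ and $\Gamma$ are independent Gaussian matrices of sizes $n\times k$ and $n\times h$.

**The sketch distinguishes the distributions.** With probability $1-o(1)$, the spikes and $B\Gamma W^\top$ have total rank at most $3k/\log n$, and the norm bounds in Lemmas 4.1 and 4.2 hold. By Lemma 4.2, the optimum is then at most $v$ under $\mathcal D_0$. Under $\mathcal D_j$ it exceeds $\alpha^kv$ with probability $0.99$. For estimates, we accept if the output exceeds $v$.

Under $\mathcal D_j$, Lemma 4.2(a) also shows that every $k$-set of volume above $v$ has more than $k/\log n$ rows in zone $j$. A shortlist has this many rows in at most $\ell\log n$ zones. So under $\mathcal D_0$, some zone $j$ has this property with probability at most $0.01$. For shortlists, we fix this $j$ and accept when it has the property.

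In both cases the acceptance probability is at least $0.64-o(1)$ under $\mathcal D_j$ and at most $0.35+o(1)$ under $\mathcal D_0$.

**One pass.** Regard $\Psi$ as part of the coins. The sketch is a two-step test on $A_0$ with $U=\{0\}$. Lemma 4.5 forces

$$m>\frac{\zeta k^2}{\beta^2\rho}=\tilde\Omega\Big(\frac{nk}{\alpha^2}\Big).$$

**Two passes.** Let $V_1$ be the first subspace. We simulate the sketch by a two-step test on $A_0$. Draw $W$ and take $U$ from Lemma 4.6, rejecting if there is none.

Given $W$, the variable $\langle\Xi,\Psi\rangle$ is Gaussian with variance $\|\Xi\|_F^2+B^2\|\Xi W\|_F^2$. If $\|A_0\|_F\le n^3$, replacing $A_0$ by $P_UA_0$ moves the mean of every measurement in $V_1$ by at most $n^{-2}$ standard deviations. We can therefore generate the first answer from $P_UA_0$, with total variation error $o(1)$.

This answer determines the second subspace $V_2$. Query $V=V_1+V_2+U\otimes\mathbb R^k$. Now $P_{V_1}A_0$ is known, so we can draw $\Psi$ conditioned on the first answer and then compute the second answer.

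The simulation has total error $0.01+o(1)$. It has $\dim U=O(m\log n/k)$ and $\dim V=O(m\log n)$. Lemma 4.5 forces

$$m\ge\frac{c\,\zeta k^{3/2}}{\beta^2\rho\log n}=\tilde\Omega\Big(\frac{n\sqrt k}{\alpha^2}\Big).\qquad∎$$

Theorems 3.1, 4.3 and 4.7 together prove Theorem 1.1.

## A From Streaming Algorithms to Linear Sketches

Reductions of this kind originate in [LNW14a] and, for several passes, in [AHLW16]. We follow the Fourier approach of [HLY19], which [JLY26] carried over to integer streams of polynomial length. We give a full proof because our application needs exactly one round of measurements per pass. Notation in this appendix is local.

The first lemma is a Gaussian form of Chang's lemma.

**Lemma A.1.** *Let $f_1,\dots,f_R$ be probability densities on $\mathbb R^N$, each at most $2^\sigma$ times the centered Gaussian density with covariance $w^2I$. There is a subspace $V$ of dimension at most $6\sigma$ such that $\prod_i|\hat f_i(\xi)|\le2^{-R}$ whenever $\mathrm{dist}(\xi,V)\ge10/w$.*

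*Proof.* Greedily choose $\xi_1,\dots,\xi_r$, each with product above $2^{-R}$ and at distance at least $10/w$ from the span of its predecessors. By the AM–GM inequality and averaging, some $i$ has $\sum_j|\hat f_i(\xi_j)|\ge r/2$. For suitable phases $\theta_j$, the function $\psi(y)=\sum_j\cos(\langle\xi_j,y\rangle+\theta_j)$ thus has mean at least $r/2$ under $f_i$.

Under the Gaussian law, each term has conditional mean at most $e^{-50}$ given the earlier inner products. Jensen's inequality and Hoeffding's lemma give

$$e^{r/4}\le\mathbb E_{f_i}e^{\psi/2}\le2^\sigma e^{r(1/8+e^{-50})}.$$

Hence $r\le6\sigma$. Let $V$ be the span when the process stops. ∎

*Proof of Lemma 4.1.* We may assume $s\le n^2$, since otherwise the sketch can read the whole matrix. Put $N=nk$, and view $x=n^9A$ as a vector in $\mathbb R^N$ of length at most $\Delta=n^{39}$. Set

$$\epsilon=n^{-2},\quad K=\lceil N\log^2n\rceil,\quad R=\lceil K\log^2n\rceil,\quad w=nK^4\Delta/\epsilon,\quad\sigma=2ps+7\log n.$$

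**The stream.** There are $p+1$ teams of $R$ players. Draw independent centered Gaussian vectors $y_i$ with covariance $w^2I$, one per player, and $z_1,z_2$ with covariance $I$. Condition on

$$\sum_iy_i+z_1+z_2=x.$$

The players, in order, insert their vectors rounded to integers. With high probability all updates have polynomial size and the final vector is within $n^5$ of $x$. It therefore suffices to simulate the algorithm's output on this stream within total variation $o(1)$.

Fix the algorithm's coins, and record its states between players. Let $\tau_j$ be this record up to the moment team $p+1-j$ finishes in pass $j$. Let $\tau_{p+1}$ be the complete record.

The record $\tau_1$ does not involve the last team. Comparing Gaussian means shows that its law changes by $O(\Delta/w)$ when $x$ is replaced by $0$. For $j\le p$, the record $\tau_{j+1}$ is determined by $\tau_j$ and the inputs outside team $p+1-j$.

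**Typical records.** Fix $j$. A value $\tau$ of $\tau_j$ restricts each $y_i$ to a set $B_i$. Let $f_i$ be the Gaussian density conditioned on $B_i$. For independent $y_i\sim f_i$, let $f$ be the density of $z_1$ plus the inputs of team $p+1-j$. Let $g$ be the density of $z_2$ plus all other inputs. Finally, let $\nu$ be the density of the total sum before any conditioning. Then

$$\Pr[\tau\mid x]=\Pr[\tau]\cdot\frac{(f*g)(x)}{\nu(x)},$$

so $(f*g)(x)\ge\epsilon\nu(x)$ with probability at least $1-\epsilon$.

The set $B_i$ is determined by the states entering and leaving player $i$, so it has at most $2^{2ps}$ possible values. Since $R\ge N$ and $w\ge\Delta$, conditioning on $x$ multiplies the marginal density of $y_i$ by at most $3$. Hence, with probability $1-\epsilon$, every $B_i$ has Gaussian measure at least $2^{-\sigma}$. Assume both events.

**Smoothness.** Apply Lemma A.1 to $R$ factors of each of $f$ and $g$. Let $V(\tau)$ be the sum of the two subspaces, so $\dim V(\tau)\le12\sigma$. For a unit vector $e\perp V(\tau)$, Fourier inversion gives

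$$\|\partial_e^Kf\|_\infty,\ \|\partial_e^Kg\|_\infty\le(10/w)^K+2^{-R}K^{K/2}\le2(10/w)^K.$$

On any segment in direction $e$ of length $w/50$, both densities are therefore within $10^{-K}$ of polynomials of degree below $K$.

Let $P,Q$ be polynomials of such degree, let $I$ be an interval of length $w/100$, and let $|\delta|\le\Delta$. Put $S(t)=(P(t+\delta)-P(t))Q(t)$. At distance at least $K\Delta/\epsilon$ from all complex roots of $P$, we have $|S|\le2\epsilon|PQ|$. The remaining points have measure at most $2K^2\Delta/\epsilon$. The Markov brothers' inequality implies $\max_I|S|\le CK^2|I|^{-1}\int_I|S|$, so these points carry at most half of $\int_I|S|$. Thus

$$\int_I|S|\le4\epsilon\int_I|PQ|.$$

Let $x'=P_{V(\tau)}x$. Apply this bound on segments parallel to $x-x'$ that cover a ball of radius $n^{O(1)}$. The ball can be chosen so that $g$ has mass at most $10^{-K}$ outside it, because each $f_i$ is at most $2^\sigma$ times a Gaussian density. Since $f,g\le1$, we get

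$$\int|f(x-v)-f(x'-v)|\,g(v)\,dv\le4\epsilon(f*g)(x)+10^{-K}n^{O(N)}\le5\epsilon(f*g)(x).\tag{7}$$

The last step uses $(f*g)(x)\ge\epsilon\nu(x)\ge n^{-O(N)}$.

**The sketch.** Given $\tau$ and $x$, the sum $v$ of $z_2$ and the inputs outside team $p+1-j$ has density proportional to $f(x-v)g(v)$. Given $v$, the law of those inputs does not depend on $x$. By (7), replacing $x$ by $P_{V(\tau)}x$ therefore changes the conditional law of $\tau_{j+1}$ by $O(\epsilon)$.

The sketch draws $\tau_1$ as if $x=0$. In round $j$ it measures $P_{V(\tau_j)}x$, taking $V(\tau_j)=\{0\}$ if some $B_i$ is too small. It then draws $\tau_{j+1}$ as if this projection were $x$. The total error is $O(p\epsilon+\Delta/w)=o(1)$. It returns the algorithm's output, divided by $n^{9k}$ in the case of an estimate. ∎
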